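\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{The Expected Jacobian Outerproduct: A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trivedi and Wang bounded the spectral-norm error of a kernel finite-difference estimator of the expected Jacobian outerproduct (EJOP). We give a short proof of their bound. Given the inputs, the estimator is a Gram matrix of linear images of the labels, and these linear maps are controlled by counting points in balls. No VC theory, covering argument or matrix concentration inequality is needed. The proof gives a sharper inequality, from which theirs follows with all its explicit constants. We also spell out side conditions that the original statement omits, and show that it is false without them.
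\end{abstract}

\section{Introduction}

A distance-based predictor benefits from a metric that stretches the directions in which the unknown function $f$ varies most. Kpotufe and Boularias \cite{KB} built a diagonal metric of this kind from difference quotients of a kernel regression estimate. Trivedi, Wang, Kpotufe and Shakhnarovich \cite{TWKS} used the same quotients to estimate the expected gradient outerproduct, whose range is the relevant subspace in a multi-index model. Trivedi and Wang \cite{TW} carried this over to multi-class problems (see also \cite[Chapter 7]{T}). Their main theorem is a finite-sample error bound for the resulting estimator of the EJOP. The later analyses that we know of treat different estimators, based on smoothed gradients \cite{YXKH} or on forests \cite{BOX,Rau}.

The proof in \cite{TW}, which is the only one we know, follows \cite{KB,TWKS} and runs through nine lemmas and an auxiliary theorem. It uses matrix concentration, relative VC bounds, a conditioned McDiarmid inequality combined with Sauer's lemma, and a covering argument. Two observations remove most of this. First, the kernel estimate is evaluated at only $2dn$ points, so a union bound replaces uniform convergence. Second, the label noise in all classes enters through the same $d$ sparse matrices, whose norms can be read off from their row and column sums. We keep the elementary bias estimates of \cite{KB,TW} and the idea of factoring a difference of outerproducts \cite{TWKS,TW}. For the noise we use a short Gaussian calculation taken from Hsu, Kakade and Zhang \cite{HKZ}. The whole proof is in Section~\ref{sec:main}. Section~\ref{sec:need} only explains why the side conditions are there.

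\section{The Expected Jacobian Outerproduct}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with inputs $X_j\in\R^d$ of law $\mu$ and labels $Y_j\in[c]$. The function $f$ maps $\R^d$ to the probability simplex, and $f_k(x)=\mathbb{P}(Y_j=k\mid X_j=x)$. Let $J(x)$ be the $d\times c$ matrix with columns $\nabla f_k(x)$, and put $G=JJ^\top$. The EJOP is $\E_XG(X)$.

\subsection{Function Estimate}

The kernel $K$ is admissible: it is non-increasing, positive on $[0,1)$ and zero on $(1,\infty)$. For a bandwidth $h>0$ and a step $t>0$, set
\[
w_l(z)=\frac{K(\|z-X_l\|/h)}{\sum_jK(\|z-X_j\|/h)},\qquad
\hat f_k(z)=\sum_lw_l(z)\one\{Y_l=k\},
\]
and write $\Delta_{t,i}\varphi(x)=(\varphi(x+te_i)-\varphi(x-te_i))/(2t)$. Let $A_{n,i}(x)$ be the event that each of the two balls $B(x\pm te_i,h/2)$ contains at least $2d\ln 2n+\ln(4/\delta)$ inputs. The weights are used only on this event, where their denominators are positive. The estimator analysed in \cite[\S3--4]{TW} is $\E_n\hat G(X)$, where $\E_n$ averages over $X_1,\dots,X_n$ and
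\[
\hat J(x)_{ik}=\one_{A_{n,i}(x)}\,\Delta_{t,i}\hat f_k(x),\qquad \hat G=\hat J\hat J^\top .
\]
Replacing $\one\{Y_l=k\}$ by $f_k(X_l)$ defines the noiseless versions $\tilde f_k$, $\tilde J$ and $\tilde G$.

\section{Notation and Setup}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Let $\X$ be the support of $\mu$, and put
\[
\epsilon_{t,i}=\max_k\sup_{x\in\X,\,|v|\le t}|\partial_if_k(x+ve_i)-\partial_if_k(x)|,\qquad
\partial_{t,i}(\X)=\{x\in\X:\{x\pm te_i\}\not\subseteq\X\}.
\]
Let $\beta(x)$ be the number of $i$ with $x\in\partial_{t,i}(\X)$. We abbreviate
\begin{gather*}
L=\ln\frac n\delta,\qquad m=nh^d,\qquad s=\sqrt{\frac{d\ln(d/\delta)}{2n}},\qquad
b=\sqrt{\sum_i\mu^2(\partial_{t,i}(\X))},\\
\epsilon=\sqrt{\sum_i\epsilon_{t,i}^2},\qquad
\rho=\epsilon+\frac{\sqrt d\,hR}{t},\qquad r=\min\Big\{R,\frac1{2t}\Big\},
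\end{gather*}
where $R$ is the gradient bound below. The symbol $\lesssim$ hides a factor depending only on $\mu$ (hence on $d$) and $K$. We take $0<\delta<1/2$, since the theorem is empty otherwise.

\subsection{Assumptions}

\begin{itemize}
\item \emph{Gradient.} On $\X+B(0,\tau)$, each $f_k$ is continuously differentiable and $\|\nabla f_k\|\le R$.
\item \emph{Marginal.} The set $\X$ is compact, and $\mu$ has a density that is continuous and bounded below on $\X$. Of continuity we use only that the density is bounded above. The lower bound is used in the same form as in \cite[\S4.4.1]{TW}: $\mu(B(x,v))\ge C_\mu v^d$ for $x\in\X$ and radii $v\le h/2$. This forces $h\lesssim1$, and so $m\lesssim n$.
\end{itemize}
These conditions come from \cite[\S3.1 and \S4.4.1]{TW}. They also appear in the account of \cite{TWKS} given in \cite[\S4]{KC}.

\section{Consistency of the Estimator $\E_n\hat G(X)$}\label{sec:main}

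Inequality \eqref{eq:main} below is that of \cite[Theorem 1]{TW}, where the number of classes is written $k$.

\begin{theorem}[Main Result]\label{thm:main}
There are $C=C(\mu,K)$ and $N=N(\mu)$ with the following property. If $t+h\le\tau$, $n\ge N$ and $nh^d\ge L^2$, then with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\|\E_n\hat G-\E_XG\|_2\le{}&\frac{6R^2}{\sqrt n}\Big(\sqrt{\ln d}+\sqrt{\ln\tfrac1\delta}\Big)\\
&+c\Big(3R+\epsilon+\sqrt d\,\frac{hR+1}{t}\Big)
\bigg[\frac{\sqrt d}{t}\sqrt{\frac{A(n)}{nh^d}+h^2R^2}+R(s+b)+\epsilon\bigg].
\end{split}
\end{equation}
Here one may take
\begin{enumerate}
\item[(a)] $A(n)=\frac14\sqrt{Cd\ln(cn/\delta)}\,/L^2$, as soon as $n\ge L^6$;
\item[(b)] $A(n)=\frac14\sqrt{Cd\ln(cn/\delta)}$, with no further condition.
\end{enumerate}
\end{theorem}

Value (a) is the one printed in the original theorem. The lemmas from which it is derived \cite[\S4.4.3]{TW} claim only the larger value (b), so we prove both. The condition $nh^d\ge L^2$ is absent from the original statement but is imposed in its proof \cite[\S4.4.1]{TW}. The condition $n\ge L^6$ lets the sample-size threshold grow polylogarithmically in $1/\delta$. Section~\ref{sec:need} shows that the printed bound fails if either condition is deleted.

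\begin{proof}
Let $N$ be as in Section~\ref{sec:count}. Since $L\ge\ln n\ge\ln N$, we have $m\ge L\ln N$, so the lemmas below apply. Write
\[
\E_n\hat G-\E_XG=\E_n(\tilde G-G)+(\E_nG-\E_XG)+\E_n(\hat G-\tilde G).
\]
On the event of Lemma~\ref{lem:count}, the three terms are handled by Lemmas~\ref{lem:bias}, \ref{lem:sample} and~\ref{lem:noise}. The failure probabilities add up to $\delta/2+\delta+\delta/2$. So with probability at least $1-2\delta$,
\begin{equation}\label{eq:sharp}
\frac1c\|\E_n\hat G-\E_XG\|_2\le(3R+\rho)\rho+2R^2s+2Rr\sqrt d\,(s+b)+\frac d{t^2}\,\nu,
\end{equation}
where $\nu=\kappa\big(1/m+L/n+\min\{1,R\}\sqrt{L/n}\big)$ and $\kappa=\kappa(\mu,K)$.

It remains to compare \eqref{eq:sharp} with \eqref{eq:main}. Put $A=A(n)$ and $V=\sqrt{A/m+h^2R^2}$, and let $T$ be the square bracket in \eqref{eq:main}. The second summand of \eqref{eq:main} is $c(3R+\rho+\sqrt d/t)T$. Since $T\ge\rho+Rs$ and $1/t\ge2r$,
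\[
(3R+\rho)T\ge(3R+\rho)\rho+2R^2s,\qquad
\frac{\sqrt d}{t}\,T\ge2Rr\sqrt d\,(s+b)+\frac d{t^2}V .
\]
So it suffices to check that $\nu\le V$. The quantity $\max\{1/m,\sqrt{L^3/n}\}$ is at most $L^{-3/2}$ in case (a). It is $\lesssim\sqrt L$ in case (b), because $L^2\le m\lesssim n$. In both cases, therefore, $A\gtrsim\sqrt C\max\{1/m,\sqrt{L^3/n}\}$. Using $h/m=h^{1-d}/n\gtrsim1/n$, we get
\begin{gather*}
V^2\ge A/m\gtrsim\sqrt C/m^2,\qquad V^2\gtrsim A/n\gtrsim\sqrt C\,(L/n)^{3/2}\gtrsim\sqrt C\,(L/n)^2,\\
V^2\ge(A/m)^{2/3}(h^2R^2)^{1/3}\gtrsim(AR/n)^{2/3}\gtrsim C^{1/3}\min\{1,R\}^2\,L/n .
\end{gather*}
The hidden factors do not involve $C$, so $\nu\le V$ for a large enough $C=C(\mu,K)$.
\end{proof}

Inequality \eqref{eq:sharp} needs only $n\ge N$ and $m\ge L\ln N$. As $t\to0$, we have $\epsilon\to0$ by uniform continuity, and $b\to0$ by continuity of translation in $L^1$. Since $r\le R$, it follows that the estimator is consistent in the regime named in \cite{TW}: $t\to0$, $h/t^2\to0$ and $nh^dt^4/\ln n\to\infty$. This conclusion needs \eqref{eq:sharp} rather than \eqref{eq:main}. Indeed, $1+\operatorname{diam}(\X)/t$ translates of $\partial_{t,1}(\X)$ cover $\X$, so the term $cR\sqrt d\,b/t$ in \eqref{eq:main} does not tend to zero.

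\subsection{Bounding the number of inputs in a ball}\label{sec:count}

Let $\gamma=4^{-d-1}C_\mu$, and let $\Gamma\ge\gamma$ be the supremum of the density times the volume of the unit ball. Set $N=\max\{4d^2,e^{12d/\gamma}\}$. For the rest of Section~\ref{sec:main} we assume $t+h\le\tau$, $n\ge N$ and $m\ge L\ln N$. In particular $\gamma m\ge12dL$.

\begin{lemma}\label{lem:count}
The following event $\mathcal E$ has probability at least $1-\delta/2$. For each of the $(2d+1)n$ points $z$ of the form $X_j$ or $X_j\pm te_i$, the ball $B(z,h)$ contains at most $3\Gamma m$ inputs, and if $z\in\X$, the ball $B(z,h/4)$ contains at least $\gamma m$ inputs.
\end{lemma}

\begin{proof}
Condition on $X_j$. The numbers of other inputs in the two balls are binomial. The first has mean at most $\Gamma m$, and the second has mean at least $2\gamma m$ if $z\in\X$. By Chernoff's bounds, the first exceeds $2\Gamma m$ with probability at most $e^{-\Gamma m/3}$, and the second falls below $\gamma m$ with probability at most $e^{-\gamma m/4}$. Both probabilities are at most $e^{-3L}$. Finally, $2\Gamma m+1\le3\Gamma m$ and $2(2d+1)n(\delta/n)^3\le\delta/2$.
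\end{proof}

The threshold in $A_{n,i}$ is at most $3dL\le\gamma m$. Hence on $\mathcal E$, the event $A_{n,i}(X_j)$ can fail only if $X_j\in\partial_{t,i}(\X)$.

\subsection{Bounding $\|\tilde G(X)-G(X)\|_2$}

\begin{lemma}\label{lem:bias}
On $\mathcal E$, every input $x=X_j$ satisfies
$\|\tilde G(x)-G(x)\|_2\le c(3R+\rho)\rho+2cRr\beta(x)$.
\end{lemma}

\begin{proof}
Let $g$ and $a$ be the $k$th columns of $J(x)$ and $\tilde J(x)$. The mean value theorem and $0\le f_k\le1$ give $|\Delta_{t,i}f_k(x)-g_i|\le\epsilon_{t,i}$ and $|\Delta_{t,i}f_k(x)|\le r$.

Suppose $A_{n,i}(x)$ holds, and let $z=x\pm te_i$. Then $\tilde f_k(z)$ is an average of values of $f_k$ on $B(z,h)\subseteq B(x,\tau)$, so it is within $hR$ of $f_k(z)$. Thus
\begin{equation}\label{eq:smooth}
|a_i-\Delta_{t,i}f_k(x)|\le hR/t,
\end{equation}
and $|a_i-g_i|\le\epsilon_{t,i}+hR/t$. If $A_{n,i}(x)$ fails, then $a_i=0$, $x\in\partial_{t,i}(\X)$, and $|a_i-g_i|=|g_i|\le\epsilon_{t,i}+r$. Together with $\|g\|\le R$, the two cases give
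\[
\|a\|\le R+\rho,\qquad\|a-g\|\le\rho+\min\{r\beta(x),R\}.
\]
Since $aa^\top-gg^\top=a(a-g)^\top+(a-g)g^\top$, we obtain
\[
\|aa^\top-gg^\top\|_2\le(2R+\rho)\|a-g\|\le2R(\rho+r\beta(x))+\rho(\rho+R).
\]
Now sum over the $c$ classes.
\end{proof}

\subsection{Bounding $\|\E_nG(X)-\E_XG(X)\|_2$ and the boundary term}

We use the bounded differences inequality \cite{McD}: if $\Phi$ is a function of $n$ independent variables, and changing any one of them moves $\Phi$ by at most $D/n$, then $\Phi\le\E\Phi+D\sqrt{\ln(1/\delta)/(2n)}$ with probability at least $1-\delta$.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta$,
\[
\Phi:=\frac1c\|\E_nG-\E_XG\|_2+2Rr\,\E_n\beta\le2R^2s+2Rr\sqrt d\,(s+b).
\]
\end{lemma}

\begin{proof}
We have $0\preceq G/c\preceq R^2I$, so $\|G/c-R^2I/2\|_F^2\le dR^4/4$. Computing the variance of a sample mean gives
\[
\frac1c\,\E\|\E_nG-\E_XG\|_F\le R^2\sqrt{d/(4n)}\le R^2s,
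\]
where the last step uses $\delta<1/2$. Also $\E_X\beta\le\sqrt d\,b$ by Cauchy--Schwarz. Hence $\E\Phi\le R^2s+2Rr\sqrt d\,b$. Apply the bounded differences inequality with $D=R^2+2Rrd$, noting that $\sqrt{\ln(1/\delta)/(2n)}\le s/\sqrt d$.
\end{proof}

\subsection{Bounding $\|\E_n\hat G(X)-\E_n\tilde G(X)\|_2$}

The next lemma is a crude form of the inequality of \cite{HKZ}, proved by their method.

\begin{lemma}\label{lem:gauss}
Let $\eta$ be a random vector with $\E e^{\langle\alpha,\eta\rangle}\le e^{\|\alpha\|^2/4}$ for all $\alpha$. For any linear map $M$ and any $u>0$, we have $\|M\eta\|^2\le\|M\|_F^2+2u\|M\|_2^2$ with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
Scale so that $\|M\|_2=1$. Let $\lambda_j\in[0,1]$ be the eigenvalues of $MM^\top$, and let $Z$ be an independent standard Gaussian vector. Then
\[
\E e^{\|M\eta\|^2/2}=\E e^{\langle M^\top Z,\eta\rangle}\le\E e^{\|M^\top Z\|^2/4}
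=\prod_j(1-\lambda_j/2)^{-1/2}\le e^{\|M\|_F^2/2},
\]
and Markov's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:noise}
Fix inputs for which $\mathcal E$ holds. With probability at least $1-\delta/2$ over the labels,
\[
\|\E_n\hat G-\E_n\tilde G\|_2\lesssim\frac{cd}{t^2}\bigg(\frac1m+\frac Ln+\min\{1,R\}\sqrt{\frac Ln}\bigg).
\]
\end{lemma}

\begin{proof}
Define $n\times c$ matrices $F,\eta$ and $n\times n$ matrices $W_1,\dots,W_d$ by
\begin{gather*}
F_{lk}=f_k(X_l),\qquad\eta_{lk}=\one\{Y_l=k\}-F_{lk},\\
(W_i)_{jl}=\tfrac12\one_{A_{n,i}(X_j)}\big(w_l(X_j+te_i)-w_l(X_j-te_i)\big).
\end{gather*}
Then $t\tilde J(X_j)_{ik}=(W_iF)_{jk}$ and $t\hat J(X_j)_{ik}=(W_iF+W_i\eta)_{jk}$. Consequently
\begin{equation}\label{eq:gram}
nt^2(\E_n\hat G-\E_n\tilde G)_{ii'}
=\langle W_iF,W_{i'}\eta\rangle+\langle W_i\eta,W_{i'}F\rangle+\langle W_i\eta,W_{i'}\eta\rangle .
\end{equation}

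\emph{The matrices.} Suppose $A_{n,i}(X_j)$ holds, and let $z=X_j\pm te_i$. Some input $X_l$ lies in $B(z,h/2)$, so $B(z,3h/4)\supseteq B(X_l,h/4)$ contains at least $\gamma m$ inputs. Every weight at $z$ is therefore at most $K(0)/(K(3/4)\gamma m)$. So the entries of $W_i$ are $\lesssim1/m$ in absolute value. Each row has absolute sum at most $1$. Column $l$ has at most $6\Gamma m$ nonzero entries, because $(W_i)_{jl}\ne0$ puts $X_j$ in one of the balls $B(X_l\pm te_i,h)$. The squared spectral norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Hence
\begin{equation}\label{eq:W}
\|W_i\|_F^2\lesssim n/m,\qquad\|W_i\|_2\lesssim1 .
\end{equation}
By \eqref{eq:smooth} and $0\le\tilde f_k\le1$, the entries of $W_iF$ are at most $\min\{1,R(t+h)\}$ in absolute value. If $W_i\ne0$, then for some $j$ both balls $B(X_j\pm te_i,h/2)$ meet $\X$, so $2t\le\operatorname{diam}(\X)+h\lesssim1$. Thus $\|W_iF\|_F\lesssim\sqrt{nc}\,\min\{1,R\}$.

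\emph{The noise.} The rows $\eta_l$ are independent and centred. For $\alpha_l\in\R^c$, the variable $\langle\alpha_l,\eta_l\rangle$ lies in an interval of length $\ell=\max_k\alpha_{lk}-\min_k\alpha_{lk}\le\sqrt2\|\alpha_l\|$. Hoeffding's lemma gives $\E e^{\langle\alpha_l,\eta_l\rangle}\le e^{\ell^2/8}\le e^{\|\alpha_l\|^2/4}$. So Lemma~\ref{lem:gauss} applies to $\eta\in\R^{n\times c}$.

Use it with $u=\ln(4d^2/\delta)\le L$ for the $d$ maps $\eta\mapsto W_i\eta$ and the $d^2$ functionals $\eta\mapsto\langle W_iF,W_{i'}\eta\rangle$. With probability at least $1-\delta/2$, for all $i,i'$,
\begin{align*}
\|W_i\eta\|_F^2&\le c\|W_i\|_F^2+2u\|W_i\|_2^2\lesssim cn/m+L,\\
|\langle W_iF,W_{i'}\eta\rangle|&\le\sqrt{1+2u}\,\|W_{i'}\|_2\|W_iF\|_F\lesssim\sqrt{ncL}\,\min\{1,R\}.
\end{align*}
Insert these bounds in \eqref{eq:gram}, using Cauchy--Schwarz for the last term. The lemma follows, since the spectral norm of a $d\times d$ matrix is at most $d$ times its largest absolute entry.
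\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The upper bound on the density served only to bound $\|W_i\|_2$ in \eqref{eq:W}. Without it, the estimate $\|W_i\|_2\le\|W_i\|_F$ gives \eqref{eq:sharp} with $\nu\lesssim\sqrt{u/m}$. This still yields consistency, and it yields case (b) once $\ln n\ge\ln^2(4d^2/\delta)$.

\section{Necessity of the Side Conditions}\label{sec:need}

We show that case (a) becomes false if one deletes $nh^d\ge L^2$, or $n\ge L^6$, or the boundedness of the density. We do not claim that the exponents $2$ and $6$ are optimal.

Take $d=1$, $c=2$, $K=\one_{[0,1)}$ and $f\equiv(\frac12,\frac12)$. Then $G=0$, and the labels can be viewed as independent random signs $\sigma_l$. Any $R>0$ is allowed, so let $R\to0$ sufficiently fast with $n$. For fixed $t$ and $C$, the right side of \eqref{eq:main} is then $O(L^{-3/4}m^{-1/2})$. The left side is
\[
\frac{\|W_1\sigma\|^2}{2nt^2}=\frac1{8t^2}\,\E_n\big[\one_{A_{n,1}(X)}(\bar\sigma_+-\bar\sigma_-)^2\big],
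\]
where $\bar\sigma_\pm$ is the mean of the signs in the window of radius $h$ about $X\pm t$. The last two examples use the standard binomial estimate that a mean of $q$ signs is at least $x$ with probability at least $e^{-O(qx^2)}$, for $q^{-1/2}\le x\le1$. When the two windows are disjoint, the same lower bound holds for $\bar\sigma_+-\bar\sigma_-$, by symmetry and independence.

\paragraph{Small bandwidth.}
Let $\mu$ be uniform on $[0,1]$, with $t=1/4$, $\delta=1/50$ and $m=L^{5/4}$. For large $n$, with probability at least $0.9$, the event $\mathcal E$ holds and at least $n/3$ inputs lie in $[1/4,3/4]$. Their rows in $W_1$ have absolute sum $1$ and $O(m)$ nonzero entries, so $\|W_1\|_F^2\gtrsim n/m$. Given the inputs, $\E\|W_1\sigma\|^4\le3\|W_1\|_F^4$. The Paley--Zygmund inequality then gives $\|W_1\sigma\|^2\ge\|W_1\|_F^2/2$ with probability at least $1/12$. So the error is $\gtrsim L^{-5/4}$ with probability at least $0.9/12>2\delta$, while the bound is $O(L^{-11/8})$.

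\paragraph{A threshold independent of $\delta$.}
Let $\mu$ be uniform on the three intervals of radius $0.1$ about $-1$, $0$ and $1$. Take $t=1$, $h=1/2$ and $\delta=\exp(-n^{1/3})$, so that $m\ge L^2$ for large $n$. With probability tending to one, each interval holds at least $n/4$ inputs. Every input in the middle interval then satisfies $A_{n,1}$, and its windows capture exactly the two outer intervals. Taking $x=n^{-0.35}$, the error is $\gtrsim n^{-0.7}$ with probability at least $\exp(-O(n^{0.3}))>2\delta$. The bound is $O(n^{-3/4})$.

\paragraph{Unbounded density.}
Let $\mu$ have a density on $[0,1]$ that is at least $1/2$, is bounded outside $[0.4,0.6]$, and satisfies $\mu([\frac12,\frac12+v])\ge1/\ln\ln(1/v)$ for small $v$. Take $t=1/4$, $\delta=1/n$ and $m=L^2$. With probability tending to one, all of the following hold: at least $n/(2\ln\ln n)$ inputs lie in $[\frac12,\frac12+n^{-2}]$; no input is within $n^{-2}$ of the four points $\frac12\pm t\pm h$; and the balls of radii $h/4$ and $h$ about $\frac12\pm t$ each hold $\Theta(m)$ inputs. The inputs in $[\frac12,\frac12+n^{-2}]$ then satisfy $A_{n,1}$ and share the same $\bar\sigma_\pm$. Taking $x=L^{-3/4}$, the error is $\gtrsim L^{-3/2}/\ln\ln n$ with probability at least $e^{-O(\sqrt L)}>2\delta$. The bound is $O(L^{-7/4})$.

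\section{Conclusion}

The bound of Trivedi and Wang follows from a count of inputs in finitely many balls, a deterministic bias estimate, one use of bounded differences and one Gaussian integral. These steps give the sharper inequality \eqref{eq:sharp}, which implies both their finite-sample bound and the consistency of their estimator.

\end{document}
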